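# A SHORT PROOF OF AN EMPIRICAL PROCESS CENTRAL LIMIT THEOREM FOR NEAR EPOCH DEPENDENT ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the empirical process central limit theorem (CLT) of Andrews (1989), under its original assumptions. The data form a near epoch dependent triangular array with suitable moments and dependence rates, and the covariances of the empirical process converge. The index class is either a Lipschitz class with suitable series expansions, or a Sobolev ball of integer order $q>(k+1)/2$ on a bounded, minimally smooth domain in $R^k$. One variance inequality, whose constant does not depend on dimension, drives the argument. No CLT for dependent variables is quoted, and no Fourier expansion is used.

*Keywords:* Central limit theorem, empirical process, near epoch dependence, Sobolev embedding, stochastic equicontinuity, strong mixing.

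## 1. INTRODUCTION

This paper gives a simpler proof of the empirical process CLT of Andrews (1989) for near epoch dependent (NED), non-identically distributed arrays. Both forms of the result are covered: his Corollary 1, for Lipschitz classes with series expansions, and his Theorem 4, for Sobolev balls on bounded domains. They appear below under the same numbers and the same assumptions.

The original proof rests on two substantial outside results. Finite dimensional (fidi) convergence comes from the CLT for NED arrays of Wooldridge (1986). The Sobolev case uses the Fourier approximation theory of Edmunds and Moscatelli (1977), together with periodic extension, an ordering of the frequencies, and estimates that balance the decay of the coefficients against the Lipschitz constants of the exponentials. The present proof needs none of these.

It uses one observation instead. Under the moment and dependence conditions, *if vector-valued functions share a Hölder constant and tend to zero pointwise, then their empirical processes tend to zero in $L^2$, uniformly in the sample size* (Lemma 2). This fact justifies truncation, gives total boundedness, controls the tail of a Sobolev expansion, and identifies the continuity of the limit. In particular, any orthonormal basis of the Sobolev space will serve, and no rate of approximation is needed. Fidi convergence also becomes elementary, because the assumed dependence rates permit blocks of length $o(\sqrt n)$, for which Lindeberg's condition is automatic after truncation.

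Apart from elementary analysis, we quote only Lindeberg's CLT, the covariance inequality for real strong mixing variables, the usual criterion for weak convergence of bounded processes, and the Sobolev embedding.

Several of the ideas have precedents. Bounding the tail of a series by the Cauchy–Schwarz inequality is Andrews's device; see also Rio (2017, Theorem 8.1). Marcus (1985) treats Sobolev balls for independent data, and Chen and White (1998) prove CLTs for Hilbert-valued NED arrays. Closest to our treatment of the Sobolev case is the work of Dehling, Sharipov, and Wendler (2015). They combine Hölder maps into Hilbert space, a covariance bound, and finite dimensional projections, for stationary functionals of absolutely regular processes. Mixing inequalities in Hilbert space appear in Dehling and Philipp (1982), and blocking goes back to Bernstein (1927). The bound in Theorem 1 resembles the localized bounds for kernel classes of Mendelson (2002). The contribution here is the reduction of Andrews's results to these few elementary steps.

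Section 2 proves the general CLT, and Section 3 treats Sobolev balls. Section 4 gives two examples that explain our choices of metric and of Hölder exponent.

## 2. AN EMPIRICAL PROCESS CLT

### 2.1. *Stochastic Equicontinuity*

Let $\{X_{ni}:1\le i\le n,\ n\ge1\}$ be random vectors with values in $\mathcal X\subset R^k$. Write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\|\cdot\|_p$ for the $L^p(P)$ norm. For a scalar- or vector-valued Borel function $g$ on $\mathcal X$, put

$$\nu_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_{ni})-Eg(X_{ni})\big),\qquad \sigma(g)=\sup_{n}\|\nu_n(g)\|_2 .$$

The index class is a family $\{m_\tau:\tau\in\mathcal T\}$ of real Borel functions. We write $\nu_n(\tau)=\nu_n(m_\tau)$ and use the pseudometric $\sigma(\tau,\tau')=\sigma(m_\tau-m_{\tau'})$.

The next assumption is common to all the cases considered below.

**ASSUMPTION C.** *There are real or complex functions $h_j$ and constants $c_j(\tau)$ such that*

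(i) *$\nu_n(\tau)=\sum_{j\ge1}c_j(\tau)\nu_n(h_j)$ at every sample point, for all $n$ and $\tau$;*

(ii) *$R^2=\sup_\tau\sum_{j>J_0}|c_j(\tau)|^2<\infty$ for some $J_0$;*

(iii) *each $\sigma(h_j)$ is finite, and $\lambda_J^2=\sup_n\sum_{j>J}E|\nu_n(h_j)|^2\to0$ as $J\to\infty$.*

**THEOREM 1.** *Under Assumption C, for all $n\ge1$, $J\ge J_0$, and $\delta,\epsilon>0$,*

$$P^*\Big(\sup_{\sigma(\tau,\tau')<\delta}|\nu_n(\tau)-\nu_n(\tau')|>\epsilon\Big)\le\epsilon^{-2}\big(\delta\sqrt J+2R\lambda_J\big)^2,$$

*where $P^*$ is outer probability. Hence $\{\nu_n\}$ is stochastically equicontinuous for $\sigma$: the left side tends to zero with $\delta$, uniformly in $n$.*

**PROOF OF THEOREM 1.** Fix $n$ and put $Z_j=\nu_n(h_j)$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the span of $Z_1,\dots,Z_J$, and let $\xi_1,\dots,\xi_d$, $d\le J$, be an orthonormal basis of that span.

Suppose $\sigma(\tau,\tau')<\delta$. Then $W=\nu_n(\tau)-\nu_n(\tau')$ has $\|W\|_2<\delta$, and its series converges in $L^2$ as well as pointwise. So, off a null set that does not depend on $\tau$ or $\tau'$,

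$$W=\Pi W+\sum_{j>J}\big(c_j(\tau)-c_j(\tau')\big)(Z_j-\Pi Z_j).$$

Applying the Cauchy–Schwarz inequality to each term gives

$$|W|\le\delta\Big(\sum_{l\le d}|\xi_l|^2\Big)^{1/2}+2R\Big(\sum_{j>J}|Z_j-\Pi Z_j|^2\Big)^{1/2}.$$

The right side is free of $\tau$ and $\tau'$, and its $L^2$ norm is at most $\delta\sqrt J+2R\lambda_J$. Chebyshev's inequality gives the bound. For the last assertion, take $J$ large and then $\delta$ small. □

### 2.2. *Fidi Convergence*

Let $\{V_{ni}:i\in\mathbb Z,\ n\ge1\}$ be an array of random elements, and let $\mathcal F_{n,i}^{j}$ be the $\sigma$-field generated by $V_{ni},\dots,V_{nj}$. Define

$$\alpha(s)=\sup_{n,i}\ \sup_{A\in\mathcal F_{n,-\infty}^{i},\,B\in\mathcal F_{n,i+s}^{\infty}}|P(A\cap B)-P(A)P(B)|,$$

$$\eta(s)=\sup_{n,\ s<i\le n-s}\big\|X_{ni}-E(X_{ni}\mid\mathcal F_{n,i-s}^{i+s})\big\|_2 .$$

**DEFINITION.** *The array $\{V_{ni}\}$ is strong mixing of size $-a$ if $\alpha(s)=O(s^{-a-\epsilon})$ for some $\epsilon>0$. A square integrable array $\{X_{ni}\}$ is NED of size $-a$ on $\{V_{ni}\}$ if $\eta(s)$ is finite$^1$ and $O(s^{-a-\epsilon})$ for some $\epsilon>0$.*

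Let $\mathrm{Lip}(\theta,L)$ denote the scalar- or vector-valued functions on $\mathcal X$ with $|g(x)-g(y)|\le L|x-y|^\theta$. With $\theta=1$, the following is Andrews's Assumption B.

**ASSUMPTION B.** *For some $r>2$, $0<\theta\le1$, and $C<\infty$:*

(i) *$S(\tau,\tau')=\lim_n\mathrm{Cov}(\nu_n(\tau),\nu_n(\tau'))$ exists for all $\tau,\tau'$;*

(ii) *$\sup_{n,i}E|X_{ni}|^r<\infty$;*

(iii) *$\{X_{ni}\}$ is NED of size $-1/\theta$ on a strong mixing array of size $-2r/(r-2)$;*

(iv) *$m_\tau\in\mathrm{Lip}(\theta,C)$ for all $\tau$.*

**THEOREM 2.** *Under Assumption B, the fidi distributions of $\nu_n$ converge to those of a mean zero Gaussian process with covariance function $S$.*

Put $p=4r/(r+2)$, so that $2<p<r$ and $1-2/p=(r-2)/(2r)<1/2$. Assumption B(iii) gives, for some $\epsilon>0$,

$$\beta(s):=\eta(s)^\theta+\alpha(s)^{1-2/p}=O(s^{-1-\epsilon}),\qquad \alpha(s)\le\beta(s)^2. \tag{2.1}$$

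We use the standard mixing inequality (Hall and Heyde (1980, Theorem A.5 and Corollary A.2)). If real variables $U$ and $W$ are measurable for $\mathcal F_{n,-\infty}^i$ and $\mathcal F_{n,i+s}^\infty$ respectively, then

$$|\mathrm{Cov}(U,W)|\le8\,\alpha(s)^{1-2/u}\|U\|_u\|W\|_u,\qquad 2<u\le\infty. \tag{2.2}$$

Two lemmas are needed. In both, functions may take values in $R^d$ or $\ell^2$, and the complex plane is identified with $R^2$.

**LEMMA 1.** *Under Assumption B(iii), there is a constant $K$ with the following property. If $g\in\mathrm{Lip}(\theta,L)$ and $b=\sup_{n,i}\|g(X_{ni})\|_p<\infty$, then for every $n$ and $I\subset\{1,\dots,n\}$,*

$$E\Big|\sum_{i\in I}\big(g(X_{ni})-Eg(X_{ni})\big)\Big|^2\le K\,|I|\,b(b+L).$$

*In particular, $\sigma(g)^2\le Kb(b+L)$.*

**LEMMA 2.** *Under Assumptions B(ii) and (iii), if $g_l\in\mathrm{Lip}(\theta,L)$ for all $l$ and $g_l(x)\to0$ for each $x\in\mathcal X$, then $\sigma(g_l)\to0$.*

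**PROOF OF LEMMA 1.** By monotone convergence, it suffices to treat $R^d$-valued $g$ with $K$ independent of $d$. For vectors, write $\mathrm{Cov}(U,W)=\sum_j\mathrm{Cov}(U_j,W_j)$.

Let $N$ be the standard normal law on $R^d$, and let $\mu_p$ be the $L^p$ norm of a standard normal variable. Then

$$\mathrm{Cov}(U,W)=\int\mathrm{Cov}(z'U,z'W)\,N(dz),\qquad \int\|z'U\|_p^2\,N(dz)\le\mu_p^2\|U\|_p^2,$$

the latter by Jensen's inequality and Fubini's theorem. By Cauchy–Schwarz, (2.2) with $u=p$ therefore holds for vectors, with $8\mu_p^2$ in place of $8$.

Put $Y_i=g(X_{ni})$ and $Y_i^t=E(Y_i\mid\mathcal F_{n,i-t}^{i+t})$. Let $X'$ be a conditionally independent copy of $X_{ni}$ given this $\sigma$-field. For $t<i\le n-t$, we have $E|X_{ni}-X'|^2\le2\eta(t)^2$, and so

$$\|Y_i-Y_i^t\|_2^2=\tfrac12E|g(X_{ni})-g(X')|^2\le L^2\eta(t)^{2\theta}. \tag{2.3}$$

Given $i,j\in I$, let $t$ be the least of the five numbers $\lfloor|i-j|/3\rfloor$, $i-1$, $n-i$, $j-1$, $n-j$. If $t=0$, use $|\mathrm{Cov}(Y_i,Y_j)|\le b^2$. If $t\ge1$, the windows defining $Y_i^t$ and $Y_j^t$ are at least $t$ apart, so

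$$\begin{aligned}|\mathrm{Cov}(Y_i,Y_j)|&\le|\mathrm{Cov}(Y_i-Y_i^t,Y_j)|+|\mathrm{Cov}(Y_i^t,Y_j-Y_j^t)|+|\mathrm{Cov}(Y_i^t,Y_j^t)|\\&\le2bL\,\eta(t)^\theta+8\mu_p^2b^2\alpha(t)^{1-2/p}.\end{aligned}$$

Each value of $t$ arises from at most $10|I|$ pairs: $6|I|$ from the first of the five numbers and $|I|$ from each of the others. Sum over $t$, using (2.1). □

**PROOF OF LEMMA 2.** The common Hölder bound makes the convergence uniform on bounded subsets of $\mathcal X$. It also gives $|g_l(x)|\le L'(1+|x|)$ for some $L'$. Thus, for every $T>0$,

$$\limsup_l\ \sup_{n,i}\|g_l(X_{ni})\|_p\le L'\sup_{n,i}\big\|(1+|X_{ni}|)1(|X_{ni}|>T)\big\|_p .$$

Since $p<r$, the right side tends to zero as $T\to\infty$. Apply Lemma 1. □

**PROOF OF THEOREM 2.** By the Cramér–Wold device, it suffices to show that $\nu_n(g)\to N(0,v)$ in distribution whenever $g\in\mathrm{Lip}(\theta,L)$ is real and $\mathrm{Var}\,\nu_n(g)\to v$.

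Let $g_n$ be $g$ clipped to $[-\log n,\log n]$. Both $g_n$ and $g-g_n$ lie in $\mathrm{Lip}(\theta,L)$, so $\sigma(g-g_n)\to0$ by Lemma 2. Put $Y_i=g_n(X_{ni})$.

With $\epsilon$ as in (2.1), choose $1/(2+2\epsilon)<a<a'<1/2$, and set $\ell=\lceil n^a\rceil$ and $w=\lceil n^{a'}\rceil$. Then

$$\ell/w\to0,\qquad w\log n/\sqrt n\to0,\qquad \sqrt n\,\beta(\ell)\log n\to0. \tag{2.4}$$

Place in $(\ell,n-\ell]$ as many blocks $I_1,\dots,I_M$ of $w$ consecutive integers as will fit, with gaps of $3\ell$ integers between them. The unused indices form a set $I_0$ with $|I_0|=O(n\ell/w+w)=o(n)$. Define

$$U_j=n^{-1/2}\sum_{i\in I_j}(Y_i^\ell-EY_i),\qquad 1\le j\le M .$$

Lemma 1 on $I_0$, and (2.3) on the blocks, give

$$\Big\|\nu_n(g)-\sum_jU_j\Big\|_2\le\sigma(g-g_n)+O\big(\sqrt{|I_0|/n}\big)+\sqrt n\,L\,\eta(\ell)^\theta\to0 .$$

In particular, $\mathrm{Var}\sum_jU_j\to v$.

The $U_j$ have mean zero, are bounded by $2w\log n/\sqrt n$, and depend on stretches of $\{V_{ni}\}$ at least $\ell$ apart. Apply (2.2) with $u=\infty$ to each pair of blocks, and also to real and imaginary parts when splitting off one factor of the characteristic function at a time. This gives, for real $t$,

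$$\Big|\mathrm{Var}\sum_jU_j-\sum_j\mathrm{Var}\,U_j\Big|\le32\,n(\log n)^2\alpha(\ell),\qquad \Big|Ee^{\mathrm it\sum_jU_j}-\prod_jEe^{\mathrm itU_j}\Big|\le32\,n\,\alpha(\ell).$$

Both bounds tend to zero by (2.1) and (2.4). So the $U_j$ may be replaced by independent copies. These are uniformly $o(1)$ and their variances sum to $v+o(1)$. Lindeberg's theorem, or Chebyshev's inequality if $v=0$, finishes the proof. □

### 2.3. *An Empirical Process CLT*

Let $L^\infty(\mathcal T)$ be the bounded real functions on $\mathcal T$ with the uniform norm. We write $\nu_n\Rightarrow\nu$ if $\nu$ is a Borel random element of this space and $E^*f(\nu_n)\to Ef(\nu)$ for all bounded continuous $f$.

The usual criterion is as follows (van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8)). Suppose that $\nu_n$ has bounded paths and convergent fidi distributions, and is stochastically equicontinuous for a pseudometric under which $\mathcal T$ is totally bounded. Then $\nu_n\Rightarrow\nu$ for some $\nu$ whose paths are almost surely uniformly continuous for that pseudometric.

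**THEOREM 3.** *Under Assumptions B and C, $\nu_n\Rightarrow\nu$, where $\nu$ is a mean zero Gaussian process with covariance function $S$ and almost surely uniformly $\sigma$-continuous paths.*

**PROOF OF THEOREM 3.** Adding a constant to $m_\tau$ does not change $\nu_n(\tau)$, so assume that all $m_\tau$ vanish at a fixed $x_0\in\mathcal X$. Then $|m_\tau(x)|\le C|x-x_0|^\theta$, and $\nu_n$ has bounded paths.

By the Arzelà–Ascoli theorem, every sequence in $\{m_\tau\}$ has a subsequence that converges pointwise to a member of $\mathrm{Lip}(\theta,C)$. By Lemma 2, that subsequence is $\sigma$-Cauchy. Hence $\mathcal T$ is totally bounded for $\sigma$. Theorems 1 and 2 supply the remaining conditions of the criterion. □

We now state Andrews's two series assumptions. Each of them requires a pointwise convergent expansion $m_\tau=\sum_jc_j(\tau)h_j$ in real or complex Borel functions, and a summable sequence $a_j>0$ with

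$$\sup_\tau\sum_{j\ge J}|c_j(\tau)|^2/a_j\to0\quad\text{as }J\to\infty. \tag{2.5}$$

**ASSUMPTION A.** *In addition to (2.5), $\sum_j|c_j(\tau)|\,E|h_j(X_{ni})|<\infty$ for all $n,i,\tau$, and $\sum_ja_j\gamma_j<\infty$, where*

$$\gamma_j=\sum_{s\in\mathbb Z}\ \sup_{n,\ i\le n-|s|}\big|\mathrm{Cov}\big(h_j(X_{ni}),h_j(X_{n,i+|s|})\big)\big|.$$

**ASSUMPTION A1.** *In addition to (2.5), $h_j\in\mathrm{Lip}(1,B_j)$ with $\sum_ja_jB_j<\infty$. For some $r>2$, $\sup_{j,n,i}E|h_j(X_{ni})|^r<\infty$ and Assumption B(iii) holds with $\theta=1$.*

**COROLLARY 1.** *Suppose Assumption B holds together with A or A1. Then $\nu_n\Rightarrow\nu$, where $\nu$ is a mean zero Gaussian process with covariance function $S$. Its paths are almost surely uniformly continuous for $\rho(\tau,\tau')=\big(\sum_j|c_j(\tau)-c_j(\tau')|^2\big)^{1/2}$.*

**PROOF OF COROLLARY 1.** Under A, $\sigma(h_j)^2\le\gamma_j$. Under A1, $\sigma(h_j)^2=O(1+B_j)$ by Lemma 1. In both cases $\sum_ja_j\sigma(h_j)^2<\infty$.

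The expansion may be integrated term by term. Under A this follows from the first summability condition. Under A1 it holds because $\sum_j|c_j(\tau)|<\infty$, by (2.5) and Cauchy–Schwarz.

Thus Assumption C holds for the functions $\sqrt{a_j}\,h_j$ and coefficients $c_j(\tau)/\sqrt{a_j}$, and Theorem 3 applies. Finally, for $J\ge J_0$,

$$\sigma(\tau,\tau')\le\rho(\tau,\tau')\sum_{j\le J}\sigma(h_j)+2R\lambda_J. \tag{2.6}$$

So $\sigma(\tau,\tau')\to0$ uniformly as $\rho(\tau,\tau')\to0$, and uniform $\sigma$-continuity implies uniform $\rho$-continuity. □

*Comment:* Theorem 1 and (2.6) also show that Assumption A alone gives stochastic equicontinuity for $\rho$, as asserted in Andrews's Theorem 1.

## 3. DIFFERENTIABLE FUNCTIONS OF $R^k$-VALUED RANDOM VARIABLES

Let $\mathcal X$ be open, with minimally smooth boundary in the sense of Stein (1970, Ch. VI). For an integer $q>k/2$, let $H$ be the separable Hilbert space of real functions on $\mathcal X$ with finite norm

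$$\|f\|_H=\Big(\sum_{|\kappa|\le q}\int_{\mathcal X}|D^\kappa f|^2dx\Big)^{1/2},$$

where the derivatives are weak derivatives. As usual, members of $H$ are identified with their continuous versions.

The only fact we need about $H$ is the Sobolev embedding (Adams and Fournier (2003, Theorem 4.12), transferred from $R^k$ to $\mathcal X$ by Stein (1970, Ch. VI, Theorem 5)). For $0<\theta<\min(1,q-k/2)$, there is a constant $G$ such that

$$|f(x)|\le G\|f\|_H,\qquad |f(x)-f(y)|\le G\|f\|_H|x-y|^\theta\qquad(f\in H;\ x,y\in\mathcal X). \tag{3.1}$$

**ASSUMPTION D.**

(i) *$\mathcal X$ is open and bounded, and its boundary is minimally smooth.*

(ii) *$\sup_\tau\|m_\tau\|_H<\infty$ for some integer $q>(k+1)/2$.*

(iii) *$\{X_{ni}\}$ is NED of size $-1$ on a strong mixing array of size $-2$.*

(iv) *The limit $S$ in Assumption B(i) exists.*

**THEOREM 4.** *Under Assumption D, $\nu_n\Rightarrow\nu$, where $\nu$ is a mean zero Gaussian process with covariance function $S$. Its paths are almost surely uniformly continuous for $\rho(\tau,\tau')=\big(\int_{\mathcal X}|m_\tau-m_{\tau'}|^2dx\big)^{1/2}$.*

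*Comments:* 1. Boundedness of $\mathcal X$ enters the proof only through the moment condition. Theorem 4 therefore holds for unbounded minimally smooth domains, including $R^k$, if D(iii) is replaced by B(ii) and B(iii) with $\theta=1$.

2. If $\{X_{ni}\}$ is itself strong mixing of size $-2$, then $\eta\equiv0$ and any $\theta$ allowed in (3.1) will do. The same proof then works for integer $q>k/2$, which recovers Andrews's first comment on his Theorem 4.

**PROOF OF THEOREM 4.** Since $q$ is an integer, D(ii) forces $q\ge k/2+1$. Hence (3.1) holds for every $\theta\in(0,1)$. The definition of size leaves an $\epsilon$ to spare, so D(iii) gives B(iii) for $\theta$ near one and $r$ large. As $\mathcal X$ is bounded, all of Assumption B holds.

Let $\{h_j\}$ be any orthonormal basis of $H$, and let $c_j(\tau)$ be the coordinates of $m_\tau$. The expansion converges in $H$, hence uniformly by (3.1), and $\sum_jc_j(\tau)^2=\|m_\tau\|_H^2$. This gives C(i) and C(ii).

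The squared norm of a bounded linear functional on $H$ is the sum of its squared values on the basis. So (3.1) says that

$$\sum_jh_j(x)^2\le G^2,\qquad \sum_j\big(h_j(x)-h_j(y)\big)^2\le G^2|x-y|^{2\theta}.$$

The $\ell^2$-valued tails $g_J=(h_{J+1},h_{J+2},\dots)$ therefore lie in $\mathrm{Lip}(\theta,G)$ and tend to zero pointwise. By Lemma 2, $\lambda_J=\sigma(g_J)\to0$, and each $\sigma(h_j)$ is finite by Lemma 1. This gives C(iii), so Theorem 3 applies.

Finally, suppose $\rho(\tau_l,\tau_l')\to0$. The functions $m_{\tau_l}-m_{\tau'_l}$ share a Hölder constant and tend to zero in $L^2$ of an open set. Averaging over small balls shows that they tend to zero pointwise. Lemma 2 gives $\sigma(\tau_l,\tau_l')\to0$, so the paths of $\nu$ are uniformly $\rho$-continuous. □

## 4. EXAMPLES

The use of $\sigma$, and of exponents $\theta<1$, avoids two intermediate assertions of Andrews (1989) that fail as stated. As shown above, his two CLTs are unaffected.

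First, let $m_\tau\equiv\tau$ for $\tau\in R$, with $h_1\equiv1$ and all other terms zero. Assumption A holds, but $\rho(\tau,\tau')=|\tau-\tau'|$. So $\mathcal T$ need not be totally bounded for $\rho$, contrary to the second assertion of his Theorem 1. The projection in our Theorem 1 makes a bound on the leading coefficients unnecessary.

Second, take $k=q=2$, $\mathcal X=\{|x|<1/4\}$, and $f(x)=x_1\log\log(1/|x|)$ with $f(0)=0$. The second derivatives are $O\big(1/(|x|\log(1/|x|))\big)$, so $f\in H$. But $f(t,0)/t\to\infty$ as $t\downarrow0$, so $f$ is not Lipschitz. Thus Assumption D does not imply B(iv) with $\theta=1$, an implication used in the original proof of Theorem 4.

## FOOTNOTE

$^1$Finiteness of $\eta(s)$ is automatic under B(ii) or D(i). Throughout, references to Andrews's results follow the May 1989 discussion paper.
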